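# The Limits of Error Feedback in Online Conformal Inference with a Rolling Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online conformal methods that take a quantile of the $r$ most recent conformity scores and tune its level over time. Error is measured by the mean squared gap between the target $1-\alpha$ and the coverage conditional on all past scores. For i.i.d. continuous scores, we show that constant-step adaptive conformal inference cannot improve, to first order, on the error $\alpha(1-\alpha)/r$ of a fixed level. The randomized DtACI algorithm of Gibbs and Candès, with $K$ experts and any tuning, has error at least of order $1/(K^2r)$. We then determine how far error feedback can go. Every rule that sees only its own miscoverage indicators has error at least of order $r^{-3/2}$. A deterministic rule, which *raises* the nominal miscoverage level after an error, attains this rate in the long run. Suppose further that the conditional law of the scores moves by at most $\Delta$ per step in Kolmogorov distance, and that the window may be chosen using $\Delta$, subject to $r\le\bar r$. Then the long-run minimax error of these rules has order $\bar r^{-3/2}+\Delta^{2/3}$.

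## 1 Introduction

Suppose that pairs $(X_t,Y_t)$ arrive one at a time, and that we must report a prediction set for each $Y_t$ before seeing it. Conformal inference does so by comparing a conformity score with a quantile of earlier scores. When the distribution may shift, two devices are commonly combined. The quantile is computed from a rolling window of $r$ recent scores, and its level $1-\alpha_t$ is adjusted in response to past errors.

The second device is the adaptive conformal inference (ACI) algorithm of Gibbs and Candès (2021). Gibbs and Candès (2022) proposed DtACI, which runs several copies of ACI and chooses among them. An important feature of their analysis is that it lets the reference distribution change over time, and their volatility experiments use a rolling window. They bound the error in terms of the movement of an optimal level $\alpha_t^*$.

With a rolling window, however, $\alpha_t^*$ moves even when the data are i.i.d. Up to rounding, the ideal level is the fraction of scores in the window that exceed the population quantile, and this fraction fluctuates on the scale $r^{-1/2}$. A regret bound takes these fluctuations as given. It does not say how much of the resulting error is avoidable.

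In this article we answer this question for rules driven by their own miscoverage indicators. For i.i.d. continuous scores, the best long-run mean squared error of the coverage, conditional on all past scores, is as follows.

| Choice of $\alpha_t$ | Error as $r\to\infty$ |
|---|---|
| Fixed at $\alpha$ | $(1+o(1))\,\alpha(1-\alpha)/r$ |
| Best monotone rule (a class containing constant-step ACI) | $(1+o(1))\,\alpha(1-\alpha)/r$ |
| Best rule using only its own errors | $\Theta(r^{-3/2})$ |

Thus one bit of feedback per step can make a window of $r$ scores as accurate as a window of order $r^{3/2}$, and no more. The lower bound permits unlimited memory, randomization and exploration. Up to a factor of order $K^2$, it also holds when an oracle selects the best of $K$ such rules at every step. The matching upper bound allows dependent scores whose conditional law drifts slowly.

## 2 Methodology

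### 2.1 Conformal inference with a rolling window

Let $S_t$ be the conformity score of $(X_t,Y_t)$. Let $F_t$ be its distribution function conditional on $S_1,\dots,S_{t-1}$, which we always assume to be continuous. Fix $\alpha\in(0,1)$. For $t>r$, put $W_t:=\{t-r,\dots,t-1\}$ and

$$q_t:=\mathrm{Quantile}\Big(1-\alpha_t,\ \frac1r\sum_{i\in W_t}\delta_{S_i}\Big).$$

This is the $\lceil r(1-\alpha_t)\rceil$-th smallest score in the window when $0<\alpha_t<1$. It is $+\infty$ when $\alpha_t\le0$ and $-\infty$ when $\alpha_t\ge1$. The prediction set consists of the responses with score at most $q_t$. Define

$$\mathrm{err}_t:=\mathbf 1\{S_t>q_t\},\qquad \mathrm{CG}_t:=F_t(q_t)-(1-\alpha).$$

Our measure of error is $\mathbb E[\mathrm{CG}_t^2]$. Throughout, $c_\alpha$ and $C_\alpha$ denote positive constants that depend only on $\alpha$.

Gibbs and Candès (2022) work with the supremum $\beta_t$ of the levels at which $Y_t$ is covered. Here,

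$$\beta_t=\frac1r\,\big|\{i\in W_t:S_i\ge S_t\}\big|.$$

Their short-term bound concerns coverage conditional on the past $\beta_s$. This agrees with our criterion in their simulations, where the reference distribution is a fixed Gaussian. With a rolling window, our criterion is more demanding. Our upper bound transfers to theirs by Jensen's inequality, but we claim the lower bounds only for ours.

### 2.2 Error-driven and reactive rules

All rules are measurable and may depend on $t$ and on a random seed independent of the data.

- A rule is **error-driven** if $\alpha_t$ is a function of the seed and $(\mathrm{err}_s)_{r<s<t}$.
- A rule is **reactive** if, for each seed, $\alpha_t$ is a coordinatewise nondecreasing function of $(\beta_s)_{r<s<t}$. In words, more surprising past observations never lead to a higher nominal miscoverage level.

The ACI update $\alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}_t)$ is error-driven. So is any variant that computes its step-size from its own errors, and so is the version of the MVP method of Bastani et al. (2022) implemented by Gibbs and Candès.

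**Lemma 2.1.** *ACI with a constant step-size and a fixed starting point is reactive.*

By *randomized DtACI* we mean Algorithm 1 of Gibbs and Candès (2022). We use only the fact that its output is always the output of one of $K$ constant-step ACI experts.

### 2.3 Anchored conformal inference

Suppose that the current threshold is accurate and that a score arrives above it. If this score displaces one from below the threshold, then the threshold's rank in the window falls. To keep the threshold in place, we must *increase* $\alpha_t$. This suggests setting $\alpha_t$ equal to the error frequency in the window. Such a level lies on the boundary between two order statistics, and we steer only through the choice between them.

Divide time into blocks $I_k:=\{kr+1,\dots,(k+1)r\}$, $k\ge0$.

> **Algorithm 1: Anchored conformal inference.**
>
> For $t\in I_0$, set $q_t=+\infty$ and $\mathrm{err}_t=0$. For $k=1,2,\dots$:
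>
> 1. Set $\kappa_k=+1$ if $\sum_{i\in I_{k-1}}\mathrm{err}_i>\alpha r$, and $\kappa_k=-1$ otherwise.
> 2. For each $t\in I_k$, output $\displaystyle\alpha_t=\frac1r\sum_{i\in W_t}\mathrm{err}_i-\frac{\kappa_k}{2r}$.

Within a block, the update is $\alpha_{t+1}=\alpha_t+(\mathrm{err}_t-\mathrm{err}_{t-r})/r$. The newest error enters with the opposite sign to the one it has in ACI.

Call $S_i$ *covered* if $\mathrm{err}_i=0$ and *missed* otherwise. Let $L_t$ be the largest covered score in $W_t$ and $H_t$ the smallest missed score, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

**Lemma 2.2.** *Under Algorithm 1, the following hold almost surely for all $k\ge1$ and $t\in I_k$. We have $L_t<H_t$. The threshold $q_t$ equals $H_t$ if $\kappa_k=+1$ and $L_t$ if $\kappa_k=-1$. Finally, $L_{t+1}\le q_t\le H_{t+1}$, so $q_t$ is monotone on each block.*

The following heuristic suggests the rate. In each block the coverage takes a step of order $1/r$. At a small gap $g$, the direction of this step has a restoring bias of order $\sqrt r\,g$. The gap should therefore relax over about $\sqrt r$ blocks, accumulating variance $\sqrt r\cdot r^{-2}=r^{-3/2}$. The proof must show that the dependence between steps creates no additional drift.

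### 2.4 Comparison to existing methods

For a fixed level and i.i.d. scores, the conditional coverage has a Beta law (Vovk, 2012), which gives the first row of the table. Halkiewicz (2026) optimizes the window length under local stationarity and proves a matching lower bound. Liang, Ren and Chen (2026) obtain minimax rates, up to logarithms, for the cumulative absolute gap with independent drifting data. Gui, Barber and Ma (2026) determine the cost of enforcing long-run coverage. These lower bounds come from limited data, from drift, or from a coverage constraint. Ours holds with unlimited stationary data and no coverage constraint. To our knowledge, both the lower and the upper bound of order $r^{-3/2}$ are new.

It is known in other settings that a small store of observations can be worth more than its size. Examples include one-pass selection (Munro and Paterson, 1980) and estimation under deletion requirements (Immorlica et al., 2024). Those algorithms inspect the observations and choose which to keep. An error-driven rule can do neither.

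Our main lower bound uses a slowly varying deformation of the data, corrected near hard constraints. This idea comes from the work of Mermin and Wagner (1966) and Richthammer (2016) in statistical mechanics. We make the correction sequentially, so that it handles adaptively chosen levels. The upper bound uses the nonexpansiveness of monotone maps that commute with constants (Crandall and Tartar, 1980), and a backward maximum in the manner of Loynes (1962).

## 3 Coverage properties of rolling-window methods

We first give the lower bounds, then analyze Algorithm 1, and finally combine these results into a minimax statement. The proofs appear in the Appendix.

### 3.1 Lower bounds for reactive rules

Our first result shows that no reactive rule improves, to first order, on holding the level fixed.

**Theorem 3.1.** *Suppose that the scores are i.i.d. with a continuous distribution function. For every reactive rule, every $t>r$ and every $\epsilon>0$,*

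$$\mathbb E[\mathrm{CG}_t^2]\ \ge\ \left(\sqrt{\frac r{\alpha(1-\alpha)}}+\frac1{\min\{\alpha,1-\alpha\}}\right)^{-2}
\qquad\text{and}\qquad
\mathbb P(|\mathrm{CG}_t|<\epsilon)\le C_\alpha\, r^{1/2}\epsilon .$$

### 3.2 Lower bounds for error-driven rules

We now drop monotonicity. The next bound holds at each individual time, even if all earlier rounds are spent on exploration.

**Theorem 3.2.** *Suppose that the scores are i.i.d. with a continuous distribution function. For every error-driven rule, every $t>r$ and every $\epsilon>0$,*

$$\mathbb P(|\mathrm{CG}_t|<\epsilon)\le C_\alpha\, r^{3/4}\epsilon .$$

*In particular, $\mathbb E[\mathrm{CG}_t^2]\ge c_\alpha r^{-3/2}$.*

Since both theorems bound the probability of a small gap, they extend to arbitrary selection among experts.

**Corollary 3.1.** *Run $K$ rules on the same i.i.d. continuous scores with window length $r$, and let $\mathrm{CG}_t^1,\dots,\mathrm{CG}_t^K$ be their gaps. For $t>r$,*

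$$\mathbb E\Big[\min_{j\le K}(\mathrm{CG}^j_t)^2\Big]\ge
\begin{cases}c_\alpha K^{-2}r^{-1},&\text{if every rule is reactive},\\[2pt]
c_\alpha K^{-2}r^{-3/2},&\text{if every rule is driven by its own errors}.\end{cases}$$

*In particular, randomized DtACI has $\mathbb E[\mathrm{CG}_t^2]\ge c_\alpha/(K^2r)$ for every choice of its step-sizes and weight parameters.*

For fixed $K$, a better selection scheme therefore cannot take DtACI below order $1/r$. Better error-driven experts cannot take it below order $r^{-3/2}$.

The corollary does not cover data-dependent *averages* of experts, such as Algorithm 2 of Gibbs and Candès (2022) or AgACI (Zaffran et al., 2022). Nor do our lower bounds cover methods that update a threshold directly on the score scale, such as that of Angelopoulos, Barber and Bates (2024).

### 3.3 Bounds on the coverage of the anchored rule

Let $\mathcal P(\Delta)$ be the class of score processes whose conditional distribution functions are continuous and satisfy, almost surely,

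$$\sup_x|F_{t+1}(x)-F_t(x)|\le\Delta\qquad\text{for all }t .$$

We assume neither independence nor the existence of densities.

**Theorem 3.3.** *Let $0\le\Delta\le1/(200r^2)$. For every process in $\mathcal P(\Delta)$ and every $t>3r^3$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{CG}_t^2]\le C_\alpha\big(r^{-3/2}+r^3\Delta^2\big).$$

A fixed level with a window of length $m$ has error $O(1/m+m^2\Delta^2)$. Theorem 3.3 gives this same bound with $m=r^{3/2}$. The purpose of Algorithm 1 is to show that Theorem 3.2 is sharp. It has a long burn-in, and we claim no guarantee for it under abrupt shifts.

### 3.4 The minimax error under distribution shift

For a cap $\bar r$ on the window length, define

$$\mathcal R_{\mathrm{err}}(\bar r,\Delta):=\min_{1\le r\le\bar r}\ \inf_{\text{error-driven rules}}\ \limsup_{t\to\infty}\ \sup_{\mathcal P(\Delta)}\mathbb E[\mathrm{CG}_t^2].$$

Define $\mathcal R_{\mathrm{react}}$ in the same way using reactive rules. In both cases the window length may depend on $\Delta$.

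**Theorem 3.4.** *For all integers $\bar r\ge1$ and all $\Delta\in[0,1]$, with constants depending only on $\alpha$,*

$$\mathcal R_{\mathrm{react}}(\bar r,\Delta)\asymp\bar r^{-1}+\Delta^{2/3},\qquad
\mathcal R_{\mathrm{err}}(\bar r,\Delta)\asymp\bar r^{-3/2}+\Delta^{2/3}.$$

The term $\Delta^{2/3}$ is the usual cost of tracking a drifting distribution. To reach it, a reactive rule needs a window of order $\Delta^{-2/3}$. For error-driven rules, a window of order $\Delta^{-4/9}$ is necessary and sufficient.

## References

Angelopoulos, A. N., Barber, R. F. and Bates, S. (2024). Online conformal prediction with decaying step sizes. *ICML*.

Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2022). Practical adversarial multivalid conformal prediction. *NeurIPS*.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1.

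Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS* 78.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

Gibbs, I. and Candès, E. (2022). Conformal inference for online prediction with arbitrary distribution shifts. arXiv:2208.08401.

Gui, Y., Barber, R. F. and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

Halkiewicz, S. M. S. (2026). Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422.

Immorlica, N., Lucier, B., Mobius, M. and Siderius, J. (2024). Online algorithms with limited data retention. arXiv:2404.10997.

Liang, J., Ren, Z. and Chen, Y. (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

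Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58.

Mermin, N. D. and Wagner, H. (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Physical Review Letters* 17.

Munro, J. I. and Paterson, M. S. (1980). Selection and sorting with limited storage. *Theoretical Computer Science* 12.

Richthammer, T. (2016). Lower bound on the mean square displacement of particles in the hard disk model. *Communications in Mathematical Physics*. arXiv:1504.08147.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Zaffran, M., Féron, O., Goude, Y., Josse, J. and Dieuleveut, A. (2022). Adaptive conformal predictions for time series. *ICML*.

## A Appendix

Write $\tau:=1-\alpha$, $h:=\min\{\alpha,\tau\}$, $\theta_s:=F_s(q_s)$ and $U_s:=F_s(S_s)$. Then $\mathrm{CG}_s=\theta_s-\tau$. Each $U_s$ is uniform given the past, so the $U_s$ are i.i.d. The scores are almost surely distinct. The letter $C$ denotes an absolute constant that may change from line to line.

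For i.i.d. scores, replacing $S_s$ by $U_s$ changes neither the ranks nor the gaps. In Sections A.2 and A.3 we therefore take $S_s=U_s$, and we write

$$\psi_\epsilon(u):=\max\{-\epsilon,\min\{u-\tau,\epsilon\}\}.$$

It suffices to prove the probability bounds for $\epsilon\le h/2$, since otherwise $1\le2\epsilon/h$.

### A.1 Proofs for Section 2

#### A.1.1 Proof of Lemma 2.1

We have $\mathrm{err}_s=\mathbf 1\{\alpha_s>0,\ \alpha_s\ge\beta_s\}$. Run ACI from the same starting point on two sequences with $\beta'_s\le\beta_s$. We claim that $\alpha_s-\alpha'_s$ is always a nonnegative integer multiple of $\gamma$.

At each step the difference changes by $\gamma(\mathrm{err}'_s-\mathrm{err}_s)$. If the difference is zero, then $\mathrm{err}'_s\ge\mathrm{err}_s$, so it cannot decrease. If it is at least $\gamma$, it decreases by at most $\gamma$. The claim follows by induction. $\square$

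#### A.1.2 Proof of Lemma 2.2

Initially, $L_{r+1}<H_{r+1}=+\infty$. Suppose that $L_t<H_t$, and let $n$ be the number of covered scores in $W_t$. Then $L_t$ and $H_t$ are the order statistics of ranks $n$ and $n+1$, where ranks $0$ and $r+1$ stand for $-\infty$ and $+\infty$. Since $r(1-\alpha_t)=n+\kappa_k/2$, the formula for $q_t$ follows.

Every covered score in $W_t\cup\{t\}$ is at most $q_t$, and every missed score is at least $q_t$. Hence $L_{t+1}\le q_t\le H_{t+1}$. Since the scores are distinct, $L_{t+1}<H_{t+1}$. This completes the induction. $\square$

### A.2 Proofs for Section 3.1

#### A.2.1 Proof of Theorem 3.1

Let $w(u):=\min\{u/\tau,(1-u)/\alpha\}$, so that $\int_0^1w'=0$ and $\int_0^1(w')^2=1/(\alpha\tau)$. For $0<\lambda<\alpha$, the map $T_\lambda(u):=u+\lambda w(u)$ is an increasing bijection of $[0,1]$ with $T_\lambda(u)\ge u$.

Apply $T_\lambda$ to the scores in $W_t$, and leave the earlier scores unchanged. The order within $W_t$ is preserved, and these scores can only rise relative to earlier ones. Thus no $\beta_s$ with $s<t$ increases, and neither does $\alpha_t$. The new threshold, clipped to $[0,1]$, is therefore at least $T_\lambda(\theta_t)$.

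The density of $T_\lambda(U_i)$ is $\tau/(\tau+\lambda)$ below $\tau+\lambda$ and $\alpha/(\alpha-\lambda)$ above it. Hence the joint density of the modified scores is $1-\lambda\sum_{i\in W_t}w'(u_i)+o(\lambda)$ in $L^1$. For any continuous, nondecreasing, piecewise linear $\psi$, it follows that

$$\mathbb E[\psi(T_\lambda(\theta_t))]\le\mathbb E[\psi(\theta_t)]-\lambda\,\mathbb E\Big[\psi(\theta_t)\sum_{i\in W_t}w'(U_i)\Big]+o(\lambda).$$

Differentiating at $\lambda=0$ and applying the Cauchy–Schwarz inequality gives

$$\mathbb E[\psi'(\theta_t)w(\theta_t)]\le\|\psi(\theta_t)\|_2\sqrt{r/(\alpha\tau)}.$$

Note that $w(u)\ge1-|u-\tau|/h$. Taking $\psi(u)=u-\tau$ yields

$$1-\|\mathrm{CG}_t\|_2/h\le\|\mathrm{CG}_t\|_2\sqrt{r/(\alpha\tau)},$$

which is the first claim. Taking $\psi=\psi_\epsilon$ yields $\frac12\mathbb P(|\mathrm{CG}_t|<\epsilon)\le\epsilon\sqrt{r/(\alpha\tau)}$, which is the second. $\square$

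### A.3 Proofs for Section 3.2

#### A.3.1 Proof of Theorem 3.2

Condition on the seed. We will move the scores in $W_t$ upward while preserving, to first order, every error indicator that the rule has seen.

**Step 1: The deformation.** Put $m:=r^{3/2}$ and define

$$w(u):=\min\Big\{1,\frac{2u}h,\frac{2(1-u)}h\Big\},\qquad \phi_s:=\Big(1-\frac{(t-r-s)_+}{m}\Big)_+,\qquad \Lambda(x):=(1-4r|x|)_+ .$$

Set $\theta_s=1$ for $s\le r$. When $s>r$ and $q_s$ is finite, let $i(s)\in W_s$ be the index with $\theta_s=U_{i(s)}$. For $s\le t$, define recursively

$$d_s:=p_{i(s)}-\phi_s,\qquad p_s:=\phi_s+d_s\Lambda(U_s-\theta_s),\qquad g_s(u):=w(u)\big[\phi_s+d_s\Lambda(u-\theta_s)\big],$$

with $d_s:=0$ when $i(s)$ is undefined.

Both $d_s$ and the function $g_s$ are determined by $U_1,\dots,U_{s-1}$. The bracket equals $\phi_s$ or is a convex combination of $\phi_s$ and $p_{i(s)}$, so by induction it lies in $[0,1]$. Thus $0\le g_s\le1$, $g_s(0)=g_s(1)=0$, and $g_s$ is $(2/h+4r)$-Lipschitz. Whenever $i(s)$ is defined,

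$$g_s(\theta_s)=w(\theta_s)\,p_{i(s)}=g_{i(s)}(U_{i(s)}).\tag{1}$$

We perturb the scores by setting $U_s^\lambda:=U_s+\lambda g_s(U_s)$. By (1), a score that lands on the threshold moves at the same speed as the threshold. All limits below are taken as $\lambda\downarrow0$ with $r$ and $t$ fixed.

**Step 2: Its statistical cost.** Given the past, the event $|U_i-\theta_i|<1/(4r)$ has probability at most $1/(2r)$. Also, $|\phi_s-\phi_i|\le r^{-1/2}$ for $i\in W_s$. Therefore

$$\|d_s\|_2\le r^{-1/2}+\Big(\sum_{i\in W_s}\mathbb E\big[d_i^2\Lambda(U_i-\theta_i)^2\big]\Big)^{1/2}\le r^{-1/2}+2^{-1/2}\max_{i\in W_s}\|d_i\|_2 .$$

By induction, $\mathbb E[d_s^2]\le16/r$ for every $s$.

We have $\int(w')^2=4/h$ and $\int(\Lambda')^2=8r$, so $\int_0^1(g_s')^2\le8/h+16rd_s^2$. Moreover, $g_s\equiv0$ for $s\le t-r-m$. Hence

$$\mathcal I:=\sum_{s<t}\mathbb E\int_0^1(g'_s)^2\le(m+r)(8/h+256)\le C_\alpha r^{3/2}.\tag{2}$$

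For small $\lambda$, each map $u\mapsto u+\lambda g_s(u)$ is an increasing bijection of $[0,1]$ with slope at least $1/2$. The original scores can thus be recovered sequentially from the perturbed ones. The conditional density of $U^\lambda_s$ at its realized value is $(1+\lambda g_s'(U_s))^{-1}$.

Since $\int_0^1g_s'=0$, the Kullback–Leibler divergence of $(U_s^\lambda)_{s<t}$ from $(U_s)_{s<t}$ is

$$-\sum_{s<t}\mathbb E\log\big(1+\lambda g_s'(U_s)\big)=\tfrac12\lambda^2\mathcal I+O(\lambda^3).$$

Let $\theta_t^\lambda$ be the threshold, clipped to $[0,1]$, obtained by running the rule on the perturbed scores. Pinsker's inequality gives

$$\mathbb E[\psi_\epsilon(\theta^\lambda_t)]-\mathbb E[\psi_\epsilon(\theta_t)]\le\lambda\epsilon\sqrt{\mathcal I}+o(\lambda).\tag{3}$$

**Step 3: The feedback is preserved.** For $r<s\le t$, let $\tilde\theta_s$ be the order statistic of the perturbed window whose rank is the one chosen in the *original* run. If $q_s$ is infinite, let $\tilde\theta_s:=\theta_s$. Put

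$$e_s:=\tilde\theta_s-\theta_s-\lambda g_s(\theta_s).$$

This variable is determined by $U_1,\dots,U_{s-1}$ and satisfies $|e_s|\le2\lambda$. Almost surely, the perturbation preserves the order of the scores once $\lambda$ is small enough, and then $e_s=0$ by (1). Dominated convergence gives $\mathbb E|e_s|=o(\lambda)$.

The indicators $\mathbf 1\{U_s>\theta_s\}$ and $\mathbf 1\{U^\lambda_s>\tilde\theta_s\}$ differ only if $U_s^\lambda$ lies between $\theta_s+\lambda g_s(\theta_s)$ and $\tilde\theta_s$. Its conditional density is at most $2$, so this has probability at most $2\,\mathbb E|e_s|=o(\lambda)$.

If the indicators agree for all $r<s<t$, then by induction the two runs choose the same ranks, and $\theta^\lambda_t=\tilde\theta_t$. Consequently,

$$\mathbb E[\psi_\epsilon(\theta_t^\lambda)]=\mathbb E[\psi_\epsilon(\theta_t+\lambda g_t(\theta_t))]+o(\lambda).$$

Combining this with (3) and letting $\lambda\downarrow0$, we obtain

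$$\mathbb E\big[g_t(\theta_t)\,\mathbf 1\{|\theta_t-\tau|<\epsilon\}\big]\le\epsilon\sqrt{\mathcal I}.\tag{4}$$

**Step 4: Conclusion.** On the event $|\theta_t-\tau|<\epsilon$, the threshold is finite and $w(\theta_t)=1$, so $g_t(\theta_t)=p_{i(t)}$. By (4), the part of this event on which $p_{i(t)}\ge1/2$ has probability at most $2\epsilon\sqrt{\mathcal I}$.

Since $\phi_i=1$ on $W_t$, the remaining part requires some $i\in W_t$ with $|d_i|>1/2$ and $|U_i-\tau|<\epsilon$. The variables $d_i$ and $U_i$ are independent. By Chebyshev's inequality and a union bound, this has probability at most $r\cdot(64/r)\cdot2\epsilon$. Using (2),

$$\mathbb P(|\mathrm{CG}_t|<\epsilon)\le\big(2\sqrt{\mathcal I}+128\big)\epsilon\le C_\alpha r^{3/4}\epsilon .$$

Averaging over the seed proves the first claim. Choosing $\epsilon$ to make the right-hand side equal to $1/2$ proves the second. $\square$

#### A.3.2 Proof of Corollary 3.1

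Let $a=1/2$ in the reactive case and $a=3/4$ in the error-driven case. A union bound gives $\mathbb P(\min_j|\mathrm{CG}^j_t|<\epsilon)\le C_\alpha Kr^a\epsilon$. Take $\epsilon=1/(2C_\alpha Kr^a)$. The statement about DtACI follows from Lemma 2.1. $\square$

### A.4 Proofs for Section 3.3

We first express the coverage of Algorithm 1 through i.i.d. variables. We then compare it with a process whose directions are chosen independently at random. Throughout this section, $r\ge4$.

#### A.4.1 A recursion for the coverage

Let $V_s:=(U_s-\theta_s)\bmod1$ and $\bar V_s:=1-V_s$. Since $\theta_s$ is determined by the past, the $V_s$ are i.i.d. uniform.

Say that a sequence $x$ is *$\delta$-monotone* on a block if either $x_i\le x_{i'}+\delta$ for all $i<i'$ in the block, or $x_{i'}\le x_i+\delta$ for all such pairs.

**Lemma A.1.** *For Algorithm 1 and any process in $\mathcal P(\Delta)$, the following hold almost surely.*

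*(a) $\mathrm{err}_s=0$ if and only if $\bar V_s<\theta_s$.*

*(b) For $0<s-i\le r$,*
$$-\bar V_i-(s-i)\Delta\le\theta_s-\theta_i\le V_i+(s-i)\Delta .$$

*(c) The sequence $\theta$ is $r\Delta$-monotone on every block.*

*(d) Let $s\in I_k$ with $k\ge1$. If $\kappa_k=-1$ and $\theta_s>0$, then $\theta_s\le\theta_i-\bar V_i+(s-i)\Delta$ for some $i\in W_s$. If $\kappa_k=+1$ and $\theta_s<1$, then $\theta_s\ge\theta_i+V_i-(s-i)\Delta$ for some $i\in W_s$.*

*Proof.* Almost surely $U_i\notin\{0,\theta_i,1\}$. A missed score then has $U_i=\theta_i+V_i<1$, and a covered score has $U_i=\theta_i-\bar V_i>0$. This gives (a).

Part (b) is trivial for $s\le r$, so let $s>r$. Note that $|F_s(S_i)-U_i|\le(s-i)\Delta$. If $S_i$ was missed, then $q_s\le S_i$ by Lemma 2.2, which gives the upper bound. If $S_i$ was covered, that bound holds because $\theta_i+V_i>1$. The lower bound is symmetric.

Part (c) follows from the monotonicity of $q_s$ on each block. In the first case of (d), $q_s$ equals a covered score $S_i$ with $i\in W_s$. In the second, it equals a missed score. In both cases $\theta_s=F_s(S_i)$, and the claim follows. $\square$

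#### A.4.2 Local oscillation

Let $B_k$ be the smallest number such that every run of $\lfloor r/2\rfloor$ consecutive times in $I_k\cup I_{k+1}\cup I_{k+2}$ contains a time with $V_i\le B_k$ and a time with $\bar V_i\le B_k$.

Cut these three blocks into consecutive pieces of length $\lfloor r/4\rfloor\ge r/8$. There are at most $24$ full pieces, and every run contains one. Therefore

$$\mathbb P(B_k>u)\le48e^{-ru/8},\qquad\|B_k\|_6\le C/r.\tag{5}$$

**Lemma A.2.** *Let $x$ be a sequence on $I_k\cup I_{k+1}\cup I_{k+2}$ that is $\delta$-monotone on $I_k$. Suppose that $-\bar V_i-\delta\le x_s-x_i\le V_i+\delta$ whenever $0<s-i\le r$. Then the values $x_s$ with $(k+1)r\le s\le(k+3)r$ lie in an interval of length $11(B_k+\delta)$.*

*Proof.* Call $i$ a *ceiling* if $V_i\le B_k$ and a *floor* if $\bar V_i\le B_k$. If $i$ is a ceiling and $s>i+r$ lies in the three blocks, then $(i+r/2,i+r]$ contains another ceiling. We can thus reach any later $s$ from $i$ in at most five steps, each starting at a ceiling and having length at most $r$. Hence

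$$x_s\le x_i+5(B_k+\delta)\quad\text{for } s\ge i .$$

Likewise, $x_s\ge x_{i'}-5(B_k+\delta)$ for $s\ge i'$ when $i'$ is a floor.

The block $I_k$ contains two disjoint runs of length $\lfloor r/2\rfloor$. We may therefore choose a ceiling $i$ and a floor $i'$ in $I_k$ in either order. By $\delta$-monotonicity, one of the two orders gives $x_i\le x_{i'}+\delta$. Combining the three inequalities proves the lemma. $\square$

#### A.4.3 A comparison process

Put $\omega:=r^{-7/8}$, $a_i:=\min\{V_i,\omega\}$ and $b_i:=\min\{\bar V_i,\omega\}$. Let $\zeta_k\in\{-1,+1\}$ be i.i.d. signs with mean $-\mu$, where $0<\mu\le1$, independent of the sequence $(a_i,b_i)$. For $s\in I_k$, define

$$\Gamma_s(x):=\begin{cases}\min_{i\in W_s}(x_i+a_i),&\zeta_k=+1,\\ \max_{i\in W_s}(x_i-b_i),&\zeta_k=-1.\end{cases}$$

Each $\Gamma_s$ is monotone and commutes with the addition of constants. Suppose that $x_s\le\Gamma_s(x)$ and $x'_s\ge\Gamma_s(x')$ on $I_{k+1}\cup\dots\cup I_N$. Induction on $s$ then gives the comparison principle

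$$x_s-x'_s\le\max_{i\in I_k}(x_i-x_i')\qquad\text{for all }s\in I_k\cup\dots\cup I_N.\tag{6}$$

Let $Z^j$ be the sequence that is zero on $I_j$ and satisfies $Z^j_s=\Gamma_s(Z^j)$ afterwards.

**Lemma A.3.** *Fix $0\le j<N$, and write $Z:=Z^j$ and $z_k:=Z_{(k+1)r}$. Then $Z$ satisfies the hypotheses of Lemma A.2 with $\delta=0$ for every $k\ge j$. Moreover, there are random variables $\xi_k\ge0$ such that, for $j\le k\le N$ and $0\le n\le N-j$,*

$$z_N-z_k\le\xi_k-\frac{\mu(N-k)}{16r},\qquad\Big\|\max_{N-n\le k\le N}\xi_k\Big\|_6\le\frac{C\sqrt{n+1}}r .$$

*Proof.* We first show by induction that $-b_i\le Z_s-Z_i\le a_i$ whenever $0<s-i\le r$. This holds on $I_j$. If it holds before a time $s$ after $I_j$, then

$$\max_{i\in W_s}(Z_i-b_i)\le Z_{s-1}\le\min_{i\in W_s}(Z_i+a_i).\tag{7}$$

Since $Z_s$ equals one of the two outer quantities, the inequalities hold at time $s$. Display (7) also shows that $Z$ moves monotonically in the direction $\zeta_k$ on $I_k$. This proves the first assertion.

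*The mean.* Let $f(n):=\mathbb E[Z^0_{(n+1)r}]$ for $n\ge0$, and set $f(-1):=0$. If the signs were fair, the map $(a,b,\zeta)\mapsto(b,a,-\zeta)$ would preserve the joint law and negate $Z^0$. The mean would then be zero.

Now consider changing a single sign $\zeta_k$, with $1\le k\le n$. Let $L$ and $H$ be the left and right sides of (7) for $Z^0$ at the first time of $I_k$. Neither depends on $\zeta_k$. Put $A:=\min_{i\in I_{k-1}}\min\{a_i,b_i\}$.

If $Z^0$ is nondecreasing on $I_{k-1}$, then $L\le Z^0_{kr}-A$. If it is nonincreasing, then $H\ge Z^0_{kr}+A$. In either case, (7) gives $H-L\ge A$.

With $\zeta_k=+1$ the process is at least $H$ throughout $I_k$, and with $\zeta_k=-1$ it is at most $L$. By (6), the two versions remain at least $A$ apart at all later times. A union bound gives $\mathbb P(A\ge1/(4r))\ge1/2$, so $\mathbb E[A]\ge1/(8r)$.

Replace the fair signs by biased ones, one at a time. Each replacement lowers the probability of $+1$ by $\mu/2$, so

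$$f(n)\le-\frac{\mu n}{16r}.\tag{8}$$

*The fluctuations.* Let $\mathcal G_k$ be generated by the $a_i$, $b_i$ and signs of blocks up to $k$. Put $M_k:=\mathbb E[z_N\mid\mathcal G_k]$.

For $j\le k<N$, Lemma A.2 gives $|Z_s-z_k|\le11B_k$ on $I_{k+1}$. By (6),

$$\big|z_N-z_k-Z^{k+1}_{(N+1)r}\big|\le11B_k .$$

The variable $Z^{k+1}_{(N+1)r}$ is independent of $\mathcal G_k$ and has mean $f(N-k-1)$. Taking conditional expectations and using (5),

$$M_k=z_k+f(N-k-1)+\rho_k,\qquad\|\rho_k\|_6\le C/r.\tag{9}$$

This also holds for $k=N$, with $\rho_N=0$. Thus $M_{k+1}-M_k$ is the centered version of $z_{k+1}-z_k+\rho_{k+1}-\rho_k$, and its $L^6$ norm is at most $C/r$.

For a martingale started at zero with increments $D_1,\dots,D_n$, the maximum absolute value has $L^6$ norm at most $C(\sum_l\|D_l\|_6^2)^{1/2}$ (Burkholder, 1973). Hence

$$\Big\|\max_{N-n\le k\le N}|M_N-M_k|\Big\|_6\le C\sqrt n/r .$$

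Set $\xi_k:=|M_N-M_k|+|\rho_k|+1/r$. The first inequality of the lemma follows from (8) and (9). The second follows from the last display, since the maximum of $n+1$ of the $|\rho_k|$ has $L^6$ norm at most $C(n+1)^{1/6}/r$. $\square$

#### A.4.4 Proof of Theorem 3.3

Since $|\mathrm{CG}_t|\le1$, we may assume that $r$ exceeds a constant depending only on $\alpha$. Put

$$\mu:=r^{-1/4}+32r^2\Delta\le\tfrac14,\qquad y:=\tau+4\mu/\sqrt r .$$

Let $t\in I_N$ and $j:=N-r^2-2$, which is nonnegative because $t>3r^3$. We will bound the excess of $\theta_t$ over $y$.

**Step 1: A likely event.** Call a time $i$ *extreme* if $\min\{V_i,\bar V_i\}<\omega$. Let $\mathcal E$ be the event that, for every $j\le k\le N$, the block $I_k$ contains at most $r^{1/4}$ extreme times and $11(B_k+r\Delta)\le\omega$.

The number of extreme times in a block is binomial with mean $2r^{1/8}$. A Chernoff bound, (5), and a union bound over $r^2+3$ blocks give $\mathbb P(\mathcal E^c)\le Cr^{-2}$.

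**Step 2: Dominating the directions.** Let $\kappa_k^y:=+1$ if $|\{i\in I_{k-1}:\bar V_i<y\}|\le\tau r$, and let $\kappa_k^y:=-1$ otherwise. If $\kappa_k=+1$, then at most $\tau r$ scores in $I_{k-1}$ were covered. By Lemma A.1(a),

$$\theta_i\ge y\ \text{ for all }i\in I_{k-1}\quad\Longrightarrow\quad\kappa_k\le\kappa_k^y.\tag{10}$$

Condition on the whole sequence $(a_i,b_i)$. The non-extreme $\bar V_i$ are then independent and uniform on $[\omega,1-\omega]$, so the $\kappa_k^y$ are conditionally independent.

Suppose that $I_{k-1}$ has at most $r^{1/4}$ extreme times. The number of its non-extreme times with $\bar V_i<y$ is binomial. Its standard deviation is at most $\sqrt r/2$, and its mean is at least

$$(r-r^{1/4})(y-\omega)\ge\tau r+4\mu\sqrt r-2r^{1/4}\ge\tau r+2\mu\sqrt r .$$

Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, the conditional probability that $\kappa^y_k=+1$ is at most

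$$\Phi(-4\mu)+C_\alpha r^{-1/2}\le\tfrac12-0.9\mu+C_\alpha r^{-1/2}\le\frac{1-\mu}2 .$$

For such $k$, obtain $\zeta_k$ from $\kappa_k^y$ by randomly changing $-1$ to $+1$, so that the conditional probability of $+1$ is exactly $(1-\mu)/2$. For all other $k$, draw $\zeta_k$ afresh with this law.

The resulting signs are i.i.d. with mean $-\mu$ and are independent of $(a_i,b_i)$. On $\mathcal E$, they satisfy $\zeta_k\ge\kappa_k^y$ for $j<k\le N$. Use them to construct $Z$, $z_k$ and $\xi_k$ as in Lemma A.3. For $0\le n\le r^2$, define

$$\Xi_n:=\max_{N-n\le k\le N}\xi_k+33\max_{N-n-2\le k\le N}B_k+12r\Delta .$$

This sequence is nondecreasing, and $\|\Xi_n\|_6\le C\sqrt{n+1}/r$.

**Step 3: The last visit below $y$.** We claim that, on $\mathcal E$,

$$\theta_t-y\le\max_{0\le n\le r^2}\Big\{\Xi_n-\frac{\mu n}{64r}\Big\}.\tag{11}$$

By Lemma A.1(b) and (c), Lemma A.2 applies to $\theta$ with $\delta=r\Delta$. Call a block *low* if it contains a time with $\theta_i<y$. If $I_{N-1}$ or $I_N$ is low, then $\theta_t\le y+11(B_{N-2}+r\Delta)\le y+\Xi_0$, and (11) holds.

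Otherwise, let $k$ be the smallest index in $[j+2,N-1]$ such that none of $I_k,\dots,I_N$ is low. Put $x_s:=\theta_s-s\Delta$. We check that $x_s\le\Gamma_s(x)$ for $s\in I_l$ with $k<l\le N$.

- Suppose that $\zeta_l=+1$. For each $i\in W_s$, Lemma A.1(b) gives $x_s-x_i\le V_i$. Lemma A.2 gives $x_s-x_i\le11(B_{l-2}+r\Delta)\le\omega$. Thus $x_s\le\min_{i\in W_s}(x_i+a_i)$.
- Suppose that $\zeta_l=-1$. Then $\kappa_l=-1$ by (10), and $\theta_s\ge y>0$. Lemma A.1(d) gives $x_s\le\max_{i\in W_s}(x_i-\bar V_i)\le\max_{i\in W_s}(x_i-b_i)$.

Apply (6) to $x$ and $Z$, and then apply Lemma A.2 to $Z$ on $I_k$ and on $I_N$. This gives

$$\theta_t\le\max_{i\in I_k}\theta_i+(z_N-z_k)+11(B_{k-1}+B_{N-1})+(N-k+1)r\Delta.\tag{12}$$

If $k>j+2$, then $I_{k-1}$ is low, so $\max_{i\in I_k}\theta_i\le y+11(B_{k-2}+r\Delta)$. If $k=j+2$, then $N-k=r^2$, so $\max_{i\in I_k}\theta_i\le1\le\mu(N-k)/(64r)$. In both cases,

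$$\max_{i\in I_k}\theta_i\le y+11(B_{k-2}+r\Delta)+\frac{\mu(N-k)}{64r}.$$

Substitute this and Lemma A.3 into (12), and use $r\Delta\le\mu/(32r)$. Since $\frac1{64}-\frac1{16}+\frac1{32}=-\frac1{64}$, we obtain (11) with $n=N-k$.

**Step 4: The second moment.** Let $n_0:=\lceil\mu^{-2}\rceil$. The terms with $n\le n_0$ contribute at most $\mathbb E[\Xi_{n_0}^2]\le C/(\mu r)^2$ to the expected square of the maximum in (11).

Split the remaining terms into ranges $n'<n\le2n'$, where $n'=n_0,2n_0,4n_0,\dots$. We have $(u-v)_+^2\le u^6/v^4$ for $u\ge0$ and $v>0$. Each range therefore contributes at most

$$C\,\frac{(n')^3}{r^6}\Big(\frac r{\mu n'}\Big)^4=\frac C{\mu^4r^2n'} .$$

These contributions sum to at most $C/(\mu r)^2$. It follows that

$$\mathbb E[(\theta_t-\tau)_+^2]\le C\Big(\frac{\mu^2}r+\frac1{\mu^2r^2}\Big)+\mathbb P(\mathcal E^c)\le C\big(r^{-3/2}+r^3\Delta^2\big).$$

For the lower deviation, repeat the argument with $(1-\theta,\bar V,1-\mathrm{err},-\kappa,\alpha)$ in place of $(\theta,V,\mathrm{err},\kappa,\tau)$. Lemma A.1 is invariant under this substitution. The only other property of the algorithm that we used is the one preceding (10). Its mirror image also holds, because $\kappa_k=-1$ implies that at most $\alpha r$ scores in $I_{k-1}$ were missed. $\square$

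### A.5 Proofs for Section 3.4

#### A.5.1 Proof of Theorem 3.4

**Lower bounds.** Theorems 3.1 and 3.2 supply the terms involving $\bar r$, since $\mathcal P(\Delta)$ contains the i.i.d. continuous processes. The drift term follows from a standard two-point argument.

Let $\Delta>0$, $m:=\lceil\Delta^{-2/3}\rceil$ and $t>m+r$. Compare i.i.d. uniform scores with independent scores on $[0,1]$ having densities

$$1+v_s\big(\mathbf 1\{u\le\tau\}-\tau\big),\qquad v_s:=\tfrac\Delta2\min\{m,(m-t+s)_+\}.$$

Both processes belong to $\mathcal P(\Delta)$, and $\Delta^{1/3}/2\le v_t\le\Delta^{1/3}$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence, the total divergence before time $t$ is at most $mv_t^2/4\le1/2$. The two laws of the past are thus within total variation distance $1/2$.

Under the second process, $F_t$ is $2$-Lipschitz and $F_t(\tau)=\tau+\alpha\tau v_t$. So every $q\in[0,1]$ satisfies

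$$\alpha\tau v_t\le2|q-\tau|+|F_t(q)-\tau| .$$

Every threshold therefore has an absolute gap of at least $\alpha\tau v_t/3$ under one of the two processes. The two risks sum to at least $\frac12(\alpha\tau v_t/3)^2\ge c_\alpha\Delta^{2/3}$.

**Upper bounds.** The constant rule $\alpha_t=\alpha$ is reactive. Since $|F_t(S_i)-U_i|\le r\Delta$ for $i\in W_t$, its coverage is within $r\Delta$ of the $\lceil r\tau\rceil$-th smallest of $r$ i.i.d. uniform variables. Its error is at most $C(1/r+r^2\Delta^2)$. Take $r=\min\{\bar r,\lfloor\Delta^{-2/3}\rfloor\}$, read as $\bar r$ when $\Delta=0$.

For error-driven rules, use Algorithm 1 with $r=\min\{\bar r,\lfloor\Delta^{-4/9}\rfloor\}$, with the same convention. Then $\Delta\le r^{-9/4}$. If $r\ge200^4$, Theorem 3.3 applies and bounds the error by $C_\alpha r^{-3/2}$ for all $t>3r^3$. For smaller $r$, the same bound holds after enlarging the constant. Finally, $r^{-3/2}\le\bar r^{-3/2}+2^{3/2}\Delta^{2/3}$. $\square$
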